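# Memorization Time of Neural Networks under the Mean Absolute Error Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean absolute error (MAE) loss is tolerant to label noise in the sense that noise does not change the minimizer of its risk. This does not explain its success with overparameterized networks, which minimize the empirical MAE by fitting every wrong label. In this paper we determine how long gradient flow takes to fit the first wrong label. For $n$ clustered examples and a sufficiently wide network that learns the clusters, this time is $\exp((\tau^*+o(1))n)$, whereas under cross entropy it is $O(n)$. We compute $\tau^*$ for any number of classes and for cluster-dependent noise. With two classes, it is determined by the Shannon capacities of the label noise on the support vectors. We also prove exponential and stretched-exponential lower bounds for ReLU networks of any depth and width, with all layers trained.

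## 1 Introduction

A loss function is called symmetric if its values over all labels add up to a constant. Ghosh, Kumar and Sastry [1] proved that symmetric losses are noise tolerant in multiclass problems, and that MAE on a softmax layer is symmetric. In their experiments, networks trained on noisy labels keep a high test accuracy under MAE and lose it under categorical cross entropy (CCE).

Their theorems concern minimizers of the risk, or of the empirical risk over a class of bounded capacity. A network that can fit arbitrary labels [2] minimizes the empirical MAE by fitting all the wrong ones. The robustness seen in practice must therefore come from the training path. This raises two questions: does training under MAE ever memorize the noise, and if so, when?

We answer both for clustered data in the kernel regime. MAE does memorize, but only after a time $T$ that is exponential in the sample size. For two classes,

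$$\frac{\log T}{n}\longrightarrow\min_{c:\,\alpha_c>0}\ \frac{\pi_c\,(\log 2-H(\eta_c))}{\kappa_c\,\alpha_c}.$$

Here $\pi_c$ and $\eta_c$ are the mass and noise rate of cluster $c$, $\kappa_c$ is its spread in feature space, and $\alpha_c$ is its hard-margin SVM coefficient. The quantity $\log 2-H(\eta)$ is the capacity of the binary symmetric channel.

Theorem 1 gives the exponent for any number of classes, and Theorem 2 gives closed forms. Theorem 3 shows that these results apply to two-layer ReLU networks of polynomial width. Theorem 4 treats CCE. Theorem 5 gives lower bounds for deep networks without a kernel approximation, and also covers data that are not clustered.

### 1.1 Related Work

Noise tolerance of risk minimization was studied for two classes in [3, 4] and for many classes in [1]. Later work constructs further robust losses [5, 6, 7], again with guarantees about minimizers. Patel and Sastry [8] asked whether the loss function controls memorization. They showed experimentally that a symmetric loss resists it and explained this through risk minimizers. Olmin and Lindsten [9] observed that robust losses can still overfit. These works give no bound on the memorization time.

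The closest results on training dynamics concern other losses. Li, Soltanolkotabi and Oymak [10] prove that early stopping makes the squared loss robust for wide networks on clustered data. Liu et al. [11] prove that CCE first learns and then memorizes on a Gaussian mixture. Early stopping of kernel gradient flow is studied in [12]. We know of no earlier exponential lower bound for MAE, or formula for the exponent.

Several of our tools are borrowed. The high-dimensional scaling and the splitting of a network into shared and example-specific parts are standard in work on benign overfitting [13, 14]. Step 1 in the proof of Theorem 1 uses the residual argument of Soudry et al. [15]. Theorem 3 uses the kernel stability argument of Du et al. [16]. Lemma 1 adapts the smoothed margin of Lyu and Li [17]. The arguments in [15, 17] rely on a loss that is a sum of positive terms. Here each wrong label contributes a negative term, and we must follow the flow until these terms take over.

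## 2 Preliminaries and Problem Statement

### 2.1 Gradient Flow and Memorization Time

Example $i\in[n]$ has input $x_i$, true label $y_i\in[k]$ and observed label $\hat y_i$. It is *clean* if $\hat y_i=y_i$, and *mislabelled* otherwise. Its logits are $z_i=f_\theta(x_i)\in\mathbb R^k$, and $u(z)$ denotes the softmax. The MAE loss is $2-2u_{\hat y_i}(z_i)$. We drop the factor 2, which only rescales time.

A gradient flow is a locally absolutely continuous curve that satisfies, for almost every $t\ge0$,

$$\theta'=\frac1n\sum_iJ_i^\top g_i,\qquad g_i=u_{\hat y_i}(z_i)\,\big(e_{\hat y_i}-u(z_i)\big).\tag{1}$$

Here $J_i$ is the Jacobian of $z_i$ computed by backpropagation, with any value in $[0,1]$ for the derivative of ReLU at zero. The chain rule $z_i'=J_i\theta'$ holds almost everywhere, because an absolutely continuous function has derivative zero almost everywhere on its zero set. Put

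$$X=\frac1n\sum_i\big(\mathbf 1[\hat y_i=y_i]-u_{\hat y_i}(z_i)\big),\qquad \Gamma(t)=\frac1n\int_0^t\sum_i\|g_i\|.$$

Thus $X$ is the empirical risk minus the fraction of wrong labels, and $X'=-\|\theta'\|^2$. Given a time $t_0$ that ends the initial learning phase, the *memorization time* is

$$T=\inf\{t\ge t_0:\ u_{\hat y_i}(z_i(t))\ge 1/2\text{ for some mislabelled }i\}.$$

Logarithms are natural. Matrices carry the Frobenius inner product and norm. In estimates, $c$ and $C$ denote positive constants independent of $n$.

### 2.2 Clustered Data

There are $M$ clusters, with $M$ and $k$ fixed. Cluster $c$ has mass $\pi_c>0$, true label $y(c)$, and observed-label probabilities $p_{cj}>0$. We write $p_c^+=p_{c\,y(c)}$ and require $p_c^+>p_{cj}$ for $j\ne y(c)$. Example $i$ lies in cluster $c_i$, and the fraction of examples in cluster $c$ with label $j$ tends to $\pi_cp_{cj}$. This includes all three noise models of [1], with positive flip probabilities that are constant on each cluster.

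**(A1)** We have $z_i(0)=0$. There are a fixed positive definite $M\times M$ matrix $G$, constants $\kappa_c>0$ and a sequence $\varepsilon_n=o(1/n)$ such that, as long as $\Gamma\le n^3$,

$$\big\|J_iJ_{i'}^\top-(G_{c_ic_{i'}}+\kappa_{c_i}\mathbf 1[i=i'])I_k\big\|\le\varepsilon_n\quad\text{for all }i,i'.$$

The term $\kappa_c$ is what allows the network to fit individual examples.

Choose $\phi_1,\dots,\phi_M\in\mathbb R^M$ with Gram matrix $G$. A *pair* is $r=(c,j)$ with $j\neq y(c)$. When $r$ and $c$ occur in one formula, $c$ is the cluster of $r$. Put $p_r=p_{cj}$ and $V_r=(e_{y(c)}-e_j)\phi_c^\top$. The $V_r$ form a basis of the $k\times M$ matrices whose columns sum to zero.

Let $W^*$ minimize $\|W\|$ subject to $\langle W,V_r\rangle\ge1$ for all $r$. The optimality conditions give

$$W^*=\sum_r\lambda_rV_r,\qquad\lambda_r\ge0,\qquad\lambda_r(s_r^*-1)=0,\quad\text{where }s_r^*=\langle W^*,V_r\rangle.$$

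Call $r$ *active* if $\lambda_r>0$.

**(A2)** Every inactive pair has $s_r^*>1$.

This holds for almost every $G$. For a fixed active set, an inactive $s_r^*$ is a rational function of $G$, and that function is less than 1 at diagonal $G$.

**(A3)** The population flow learns the clusters. That is, the solution of

$$\bar W'=\sum_{c,j}\pi_cp_{cj}\nabla u_j(\bar W\phi_c)\,\phi_c^\top,\qquad \bar W(0)=0,$$

satisfies $\langle\bar W(t),V_r\rangle\to\infty$ for every $r$.

Under symmetric noise, this flow is the noise-free flow slowed by the factor $1-k\eta/(k-1)$. In that case (A3) says exactly that training on noise-free data succeeds.

### 2.3 The Exponent

Put $\nu_r=\kappa_c\lambda_r/\pi_c$. For the active pairs of a cluster $c$, consider the system

$$\frac{da_r}{d\tau}=\frac{\nu_r}{\omega_r},\qquad\omega_r=p_c^+-p_re^{2b_r+a_r+\bar a_c},\qquad p_c^+a_r-p_rb_r=\nu_r\tau.\tag{2}$$

Here $a_r(0)=0$, inactive pairs have $a_r\equiv0$, and $\bar a_c$ is the sum of the $a_r$ over cluster $c$.

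While the active $\omega_r$ are positive, $a_r$ and $b_r$ increase and are at most $\frac12\log(1/p_r)$. Since $\nu_r\tau\le a_r$, some active $\omega_r$ reaches zero at a finite first time $\tau_c>0$. Put $\tau_c=\infty$ if $c$ has no active pair, and define

$$\tau^*=\min_c\tau_c\in(0,\infty).$$

## 3 Theoretical Results

**Theorem 1.** *Assume (A1)–(A3), and let $t_0$ be any sufficiently large constant. Then*

$$\lim_{n\to\infty}\frac{\log T}{n}=\tau^*.$$

*Moreover, for every $\epsilon>0$ and all large $n$, every training example is assigned its true label throughout $[t_0,e^{(\tau^*-\epsilon)n}]$.*

**Proof.** Define a shared part and example-specific offsets by

$$W=\frac1n\int_0^t\sum_ig_i\phi_{c_i}^\top,\qquad h_i=\frac{\kappa_{c_i}}n\int_0^tg_i.$$

By (A1), for large $n$ and while $\Gamma\le n^3$,

$$\|z_i-W\phi_{c_i}-h_i\|\le\varepsilon_n\Gamma,\qquad -X'\ge\|W'\|^2+\frac{\kappa_{\min}}{2n^2}\sum_i\|g_i\|^2.\tag{3}$$

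For the second inequality, the kernel error contributes at most $n\varepsilon_n\sum_i\|g_i\|^2/n^2$.

Write $W=\sum_r\Lambda_rV_r$, $s_r=\langle W,V_r\rangle$ and $\rho=W-W^*\log t$. We have $X=\sum_rX_r$, where for $r=(c,j)$

$$X_r=\frac1n\sum_{i:\,c_i=c}u_j(z_i)\big(\mathbf 1[\hat y_i=y_i]-\mathbf 1[\hat y_i=j]\big),\qquad \Lambda_r'=\frac1n\sum_{i:\,c_i=c}u_j(z_i)\big(u_{\hat y_i}(z_i)-\mathbf 1[\hat y_i=j]\big).\tag{4}$$

*Step 1: the flow up to $t_1=e^{\sqrt n}$.* Suppose all $s_r\ge S$ and all $\|z_i-W\phi_{c_i}\|\le\epsilon_0$, for a large constant $S$ and a small constant $\epsilon_0$. Then every example gets its true label. By (4), both $e^{s_r}X_r$ and $e^{s_r}\Lambda_r'$ are close to $\pi_c(p_c^+-p_r)>0$. Hence, with constants independent of $t_0$,

$$X_r\asymp\Lambda_r'\asymp e^{-s_r},\qquad\|g_i\|\le C\sum_re^{-s_r}.\tag{5}$$

For fixed $t_0$, (3) and Gronwall's inequality give $W(t_0)\to\bar W(t_0)$ and $h_i(t_0)=O(1/n)$. By (A3), a large $t_0$ makes $X(t_0)$ as small as we wish. Since $X$ decreases, (5) then keeps every $s_r$ above $S$ for as long as $\|z_i-W\phi_{c_i}\|\le\epsilon_0$ and $\Gamma\le n$.

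During this period put $\zeta_r=s_r-s_r^*\log t$. Then

$$\tfrac12(\|\rho\|^2)'=\frac1t\sum_r(t\Lambda_r'-\lambda_r)\zeta_r.$$

Each summand is bounded above by a constant. For an active pair this follows from $t\Lambda_r'\asymp e^{-\zeta_r}$. For an inactive pair it follows from $\lambda_r=0$ and $0\le t\Lambda_r'\le Ce^{-\zeta_r}$. Thus $\|\rho\|^2\le C\log t$.

Consequently $\Lambda_r=O(\log t)$, and (5) gives $\Gamma=O(\log t)$ and $\|h_i\|=O(n^{-1}\log t)$. By (3), the period therefore extends beyond $t_1$. Also $X'\le-\|W'\|^2\le-cX^2$ during it. We conclude that

$$\|\rho(t_1)\|\le Cn^{1/4},\qquad0<t_1X(t_1)\le C,\qquad \max_i\|h_i(t_1)\|=o(1).\tag{6}$$

*Step 2: an energy estimate.* Put $A=k\log(1/p_{\min})$, where $p_{\min}=\min_r p_r$. Fix $\delta>0$ such that $\delta\|V_r\|\le1/4$ for all $r$, and $\delta\|V_r\|\le(s_r^*-1)/2$ for inactive $r$. Let $t_2$ be the first time after $t_1$ at which one of the following occurs:

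- (i) $tX=-1$;
- (ii) $\max_i\|h_i\|_\infty=A$;
- (iii) $\|\rho\|=\delta\log t$;
- (iv) $\log t=(\tau^*+1)n$.

We will show that (i) occurs, and that $n^{-1}\log t_2\to\tau^*$.

The following estimates hold on $[t_1/2,t_2]$. Since $\|g_i\|\le2(g_i)_{\hat y_i}$ at all times, the bound on the offsets gives $\Gamma=O(n)$. The logit error in (3) is therefore $o(1)$.

By the choice of $\delta$, we have $s_r\ge\frac34\log t$ for all pairs. For inactive pairs, $s_r\ge(1+\delta')\log t$ with a constant $\delta'\in(0,\frac12]$. By (4), $|\Lambda_r'|\le Ce^{-s_r}$ and $|\Lambda_r'-X_r|\le Ct^{-3/2}$. Hence

$$\langle W',W^*\rangle=\sum_rs_r^*\Lambda_r'=X+O(t^{-1-\delta'}).\tag{7}$$

Let $Q=\langle\rho,W^*\rangle=\sum_r\lambda_r(s_r-\log t)$. We claim that $Q\ge-C\log n$ on $[t_1,t_2]$. For a clean example in cluster $c$, the quantity $-(g_i)_j$ is always nonnegative, and it is now at least a constant times $e^{-s_r}$. The bound on its offset gives

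$$\int_{t_1/2}^{t_2}e^{-s_r}\,dt\le Cn.\tag{8}$$

So $[t/2,t]$ contains a time at which all $s_r\ge\log t-\log(Cn)$. At that time $Q\ge-C\log n$. Since (7) and $tX\ge-1$ give $Q'\ge-C/t$, the claim follows.

Now (3) and (7) give

$$t\|\rho'\|^2=t\|W'\|^2-2\langle W',W^*\rangle+\frac{\|W^*\|^2}t\ \le\ -(tX+Q)'+O(t^{-1-\delta'}).\tag{9}$$

This inequality needs no information about the signs of the $X_r$. Integrating it, and using (6) and the claim, we get $\int_{t_1}^{t_2}t\|\rho'\|^2dt\le Cn^{1/4}$. By Cauchy–Schwarz, for $t\in[t_1,t_2]$,

$$\int_{t_1}^t\|\rho'\|\le Cn^{1/8}\sqrt{\log t}=o(\log t).$$

Thus (iii) does not occur, and for every $r$,

$$\int_{t_1}^{t_2}|\Lambda_r'-\lambda_r/t|\,dt=o(n).\tag{10}$$

*Step 3: the offsets.* On $[t_1,t_2]$, define $q_r=\frac{\kappa_c}n\int_{t_1}^te^{-s_r}$. By (8), these functions are bounded. Define finite-$n$ versions of $a_r$ and $b_r$ by

$$a_r'=e^{-a_r-\bar a_c}q_r',\quad a_r(t_1)=0,\qquad b_r=-\tfrac12\log(1-2q_r).$$

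All the $o(1)$ terms below are uniform in time and in the example.

For a clean example in cluster $c$, put $\chi_j=-(h_i)_j$ for $j\ne y(c)$. The coordinates of $h_i$ sum to zero, so

$$\chi_j'=(1+o(1))\,e^{-\chi_j-\sum_l\chi_l}\,q_r'.$$

Gronwall's inequality, with $\sum_rq_r$ as the clock, gives $\chi_j=a_r+o(1)$.

For an example with wrong label $j$, put $\beta=(h_i)_j$. For $l\notin\{j,y(c)\}$ we have $|(g_i)_l|=u_ju_l=o(e^{-s_r})$, so $(h_i)_l=o(1)$. Hence $(h_i)_{y(c)}=-\beta+o(1)$ and $\beta'=(1+o(1))e^{2\beta}q_r'$. This integrates to $e^{-2\beta}=1-2q_r+o(1)$. Since $\beta\le A$, the function $b_r$ is well defined and bounded, and $\beta=b_r+o(1)$.

Define $\omega_r$ from these $a_r,b_r$ by the middle formula in (2). Substituting in (4) shows that $X_r$ and $\Lambda_r'$ both equal

$$\pi_ce^{-s_r}\big(e^{-a_r-\bar a_c}\omega_r+o(1)\big).\tag{11}$$

Let $F_r=p_c^+a_r-p_rb_r$ and $\tau=n^{-1}\log t$. Then $F_r'=\omega_ra_r'$, and (10) becomes

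$$\int_{t_1}^{t_2}|F_r'-\nu_r\tau'|\,dt=o(1).\tag{12}$$

The function $\omega_r$ is nonincreasing, and it falls by at least $p_r$ times the increase of $a_r$. So over any interval in which $a_r$ increases by $x$, we have $\int|\omega_r|\,da_r\ge p_rx^2/4$. Also $b_r'\le Ca_r'$. Together with (12), this has two consequences:

- For an inactive pair, $a_r$ and $b_r$ are $o(1)$ throughout.
- For any pair, $a_r$ and $b_r$ increase by only $o(1)$ after $\omega_r$ reaches zero.

Thus $a_r,b_r\le\frac12\log(1/p_{\min})+o(1)$, and (ii) does not occur.

*Step 4: the value of $t_2$.* Fix $\epsilon\in(0,\min\{1,\tau^*\})$. On $[0,\tau^*-\epsilon]$, the active $\omega_r$ in (2) are bounded away from zero. The finite-$n$ functions satisfy $da_r=dF_r/\omega_r$ and $p_c^+a_r-p_rb_r=F_r$. By (12) and Gronwall's inequality, they are uniformly within $o(1)$ of the solution of (2) for $\tau\le\min\{\tau(t_2),\tau^*-\epsilon\}$.

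Suppose $\tau(t_2)\le\tau^*-\epsilon$ along a subsequence. Then (i) must hold at $t_2$. But in (11) the active terms are positive and the inactive terms are $o(1/t)$. So $t_2X(t_2)\ge-o(1)$, a contradiction.

Suppose $\tau(t_2)\ge\tau^*+\epsilon$ along a subsequence. Take an active $r$ for which $\omega_r$ in (2) vanishes at $\tau^*$. At some fixed $\tau<\tau^*$, the finite-$n$ function satisfies $\omega_r<\nu_r\epsilon/(2A)$ for large $n$. Since $\omega_r$ is nonincreasing and $a_r\le A$, the function $F_r$ gains at most $\nu_r\epsilon/2$ afterwards. By (12) it gains at least $\nu_r\epsilon-o(1)$, again a contradiction.

Hence $\tau(t_2)\to\tau^*$, so (iv) does not occur and $X(t_2)=-1/t_2$. All examples get their true labels on $[t_0,t_2]$, so $T\ge t_2$.

*Step 5: memorization.* Consider $t_2\le t<T$, with $\Gamma\le n^3$. Put $Y=-X\in[1/t_2,1]$ and $\|g\|^2=\sum_i\|g_i\|^2$. Some mislabelled example has $Y\le u_{\hat y_i}(z_i)<1/2$, so $\|g\|\ge Y/2$. By (3),

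$$Y'\ge\frac{c\|g\|^2}{n^2}\ge\frac{cY^2}{4n^2},\qquad\Gamma'\le\frac{\|g\|}{\sqrt n}\le Cn^{3/2}\frac{Y'}Y.$$

The second inequality gives $\Gamma=O(n^{5/2})$, so (A1) remains in force. The first gives $(1/Y)'\le-c/(4n^2)$. Since $1/Y$ starts at $t_2$ and stays positive, $T\le(1+Cn^2)t_2$. ∎

**Remark 1.** The first bound in (3) also holds, with no offset, for a test input whose kernel values against the sample satisfy the off-diagonal estimate in (A1). Such an input is classified correctly throughout $[t_0,t_2]$. The stopping time can therefore be chosen anywhere in an exponentially long window.

**Theorem 2.** *Write $\eta_c=1-p_c^+$, and let $H$ be the binary entropy.*

*(a) Let $k=2$, with labels written as $\pm1$. Let $\sum_c\alpha_cy(c)\phi_c$ be the shortest vector $w$ with $y(c)\langle w,\phi_c\rangle\ge1$ for all $c$. Then*

$$\tau^*=\min_{c:\,\alpha_c>0}\frac{\pi_c\,(\log2-H(\eta_c))}{\kappa_c\alpha_c}.$$

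*(b) Let $G$ be diagonal. Then (A2) and (A3) hold. If also $p_r=\eta_c/(k-1)$ for every pair, then $\tau^*=\min_c\pi_cG_{cc}\,C_k(\eta_c)/\kappa_c$, where*

$$C_k(\eta)=\max_{0\le q<1/2}\Big[(1-\eta)\log(1+kq)+\frac{k\eta}{2(k-1)}\log(1-2q)\Big].$$

**Proof.** In (a), $\lambda_r=\alpha_c/2$. For diagonal $G$, $\lambda_r=1/(kG_{cc})$, so every pair is active and (A2) holds.

In the setting of either formula, the $k-1$ pairs of a cluster have the same solution in (2), so $db/da=e^{2b+ka}$. This curve is parametrized by $e^{ka}=1+kq$ and $e^{-2b}=1-2q$. Along it, $\nu_r\tau=p_c^+a-p_rb$ is $1/k$ times the bracket that defines $C_k(\eta_c)$. The bracket is concave in $q$, and its derivative vanishes exactly when $\omega_r=0$. So $\tau_c=C_k(\eta_c)/(k\nu_r)$. For $k=2$, the maximum is attained at $2q=1-2\eta$ and equals $\log2-H(\eta)$.

For (A3) we use the usual argument for softmax gradient ascent [18]. With diagonal $G$, the clusters evolve independently. Put $u=u(\bar W\phi_c)$ and $\bar p=\sum_lp_{cl}u_l\le p_c^+$. The gap $\bar s_r=\langle\bar W,V_r\rangle$ satisfies

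$$\bar s_r'=\pi_cG_{cc}\big[(u_{y(c)}-u_j)(p_c^+-\bar p)+u_j(p_c^+-p_r)\big].$$

While all gaps are nonnegative, this is at least a positive constant times $e^{-\bar s_r}$. So all gaps increase from zero to infinity. ∎

**Remark 2.** With two classes, an example has contributed to the shared part in proportion to $\log(1+2q)$ if it is clean, and to $\log(1-2q)$ if it is not. The total is the log-wealth of a gambler who stakes the fraction $2q$ on each label being right. Kelly [19] showed that the best growth rate of such a gambler is the channel capacity. The shared part must grow like $W^*\log t$, and memorization occurs when a support vector cannot supply any more growth.

Noise on clusters that are not support vectors does not affect the exponent. Also, $C_k(\eta)>0$ exactly when $\eta<(k-1)/k$, which is the threshold in [1, Theorem 1].

### 3.1 Some Networks That Satisfy the Kernel Assumption

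Draw the clusters and labels independently for each example, as in Section 2.2. Let $x_i=\mu_{c_i}+\xi_i\in\mathbb R^D$, where the $\xi_i\sim N(0,\sigma^2I/D)$ are independent of everything else and $\sigma>0$ is fixed. The radius of a cluster may thus be comparable to the distances between clusters.

**Theorem 3.** *Suppose the centres $\mu_c$ have a fixed positive definite Gram matrix and $D/(n^2\log n)\to\infty$. Then (A1) holds with probability tending to one for the following models.*

*(a) A linear model started at zero. Here $G_{cc'}=\langle\mu_c,\mu_{c'}\rangle$ and $\kappa_c=\sigma^2$.*

*(b) The network $f(x)=m^{-1/2}\sum_{l\le m}o_l\,\mathrm{ReLU}(\langle v_l,x\rangle)$ of even width $m\ge n^9$, if $\|\mu_c\|^2+\sigma^2=1$ for all $c$. The $v_l$ are trained. The units are initialized in independent pairs $(o,v),(-o,v)$, with $o$ uniform in $\{\pm1\}^k$ and $v\sim N(0,I)$. Here*

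$$G_{cc'}=\Psi(\langle\mu_c,\mu_{c'}\rangle),\qquad\kappa_c=\Psi(1)-\Psi(1-\sigma^2),\qquad\Psi(s)=\frac s4+\frac{s\arcsin s}{2\pi}.$$

**Proof.** With probability tending to one, Gaussian concentration gives, for all $i,i'$,

$$\langle x_i,x_{i'}\rangle=\langle\mu_{c_i},\mu_{c_{i'}}\rangle+\sigma^2\mathbf 1[i=i']+O\big(\sqrt{\log n/D}\big).$$

This proves (a).

In (b), the expected initial kernel is $\|x_i\|\|x_{i'}\|\Psi(\cos\angle(x_i,x_{i'}))I_k$. For $i\ne i'$, the cosine stays away from $\pm1$, and $\Psi$ is smooth there. So this kernel has the required form, with error $o(1/n)$. By Hoeffding's inequality, the random initialization adds an error $O(\sqrt{\log n/m})$.

While $\Gamma\le n^3$, (1) shows that each $v_l$ has moved by at most $C\Gamma/\sqrt m\le Cn^{-3/2}$. With probability tending to one, for every $i$, only an $O(n^{-3/2})$ fraction of the units start close enough to zero on $x_i$ to change activation. So the kernel changes by $O(n^{-3/2})$.

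Finally, $\Psi$ has nonnegative Taylor coefficients and a positive linear term. Hence $G$ is positive definite by the Schur product theorem, and $\kappa_c>0$. ∎

**Remark 3.** With orthogonal centres, $G$ is diagonal in both models. Theorems 1–3 then give $n^{-1}\log T\to\tau^*$ in probability, with no hypothesis on the course of training.

### 3.2 Comparison with Cross Entropy

For CCE, replace $g_i$ by $e_{\hat y_i}-u(z_i)$ in (1) and in $\Gamma$. The proof of Theorem 3 is unchanged.

**Theorem 4.** *Under (A1), gradient flow on CCE has $T=O(n)$.*

**Proof.** Between $t_0$ and $T$, each of the $\Omega(n)$ mislabelled examples has $\|g_i\|\ge1/2$. As in (3), the risk falls at rate at least $c/n$ while $\Gamma\le n^3$. The risk starts at $\log k$ and is nonnegative, and $\Gamma\le2t$. So $T\le t_0+Cn$. ∎

## 4 Deep Networks beyond the Kernel Regime

Let $f_\theta(x)=\Theta_L\mathrm{ReLU}(\cdots\mathrm{ReLU}(\Theta_1x))$. The depth $L$ is fixed, the widths are arbitrary, and all layers are trained. Put

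$$R=\|\theta\|^L,\qquad m_{ij}=z_{i,y_i}-z_{ij}\ \ (j\ne y_i),\qquad m=\min_{i,j}m_{ij}.$$

Thus $m$ is the margin with respect to the true labels. We consider i.i.d. samples from two data models.

**(G)** The Gaussian mixture of Section 3.1, with $\|\mu_c\|,\sigma\le1/3$ and no independence condition on the centres. Put $N=\min\{n,\sqrt{D/\log n}\}$, and assume $N\to\infty$.

**(R)** A fixed distribution on the unit ball, for which every ball of radius $\delta\le1$ centred in the support has mass at least $c_0\delta^d$. The supports of the true classes are at positive distance. The noise may depend arbitrarily on $x$. Put $N=(n/\log n)^{1/d}$.

In both models we assume that, at every input, the true label is more likely than any other label by at least $2\Delta>0$.

Call $\theta$ *coarse* if the sample can be partitioned into cells with the following properties, for a fixed constant $C_0$. We take $d=0$ in model (G).

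1. Each cell has a single true label and at least $n/(C_0R^d)$ examples.
2. In each cell, the frequency of the true label exceeds that of every other label by at least $\Delta$.
3. In each cell, the logits differ by at most $\Delta/20$ in each coordinate.

**Lemma 1.** *Let all $\|x_i\|\le1$. For each $\gamma>0$ there is a constant $R_*$ with the following property. Suppose $R\ge R_*$ and $m\ge\gamma R$ at time $t_0$. Then, as long as $\theta$ stays coarse,*

$$m\ge\frac{\gamma R}2,\qquad\|\theta\|'\ge cZ\|\theta\|^{L-1},\qquad R(t)\le R(t_0)+\frac3\gamma\log(1+Ct),$$

*where $Z=\frac1n\sum_i(1-u_{y_i}(z_i))$.*

**Proof.** For an array $\varphi_{ij}$ indexed by $i$ and $j\ne y_i$, define the signed average

$$\mathcal S(\varphi)=\frac1n\Big(\sum_{i\text{ clean}}\sum_j\varphi_{ij}-\sum_{i\text{ mislabelled}}\varphi_{i\hat y_i}\Big).$$

Suppose $\varphi$ is positive and, for each $j$, varies within each cell by a factor of at most $1+\Delta/4$. Property 2 then gives

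$$\mathcal S(\varphi)\ge\frac\Delta{2n}\sum_{i,j}\varphi_{ij}.$$

By property 3, this applies to $u_{ij}=u_j(z_i)$ and to $u_{ij}(m_{ij}-m+1)$, because $e^{\Delta/5}\le1+\Delta/4$. Since $X=\mathcal S(u_{ij})$, we obtain

$$\tfrac\Delta2Z\le X\le Z,\qquad\mathcal S(u_{ij}m_{ij})\ge(m-1)X.$$

We work up to the first time at which $m=\gamma R/2$ or $R=R_*/2$, and show that neither occurs. Put $\psi=\log(1/X)$. We have $Z\le ke^{-m}$, and the cell containing the smallest margin gives $Z\ge cR^{-d}e^{-m}$. Therefore

$$m-\log k\le\psi\le m+d\log R+C.\tag{13}$$

By homogeneity, $J_i\theta=Lz_i$. So $\langle\theta,\theta'\rangle=LP$, where $P=\frac1n\sum_i\langle g_i,z_i\rangle$. Let $M_i=\sum_ju_{ij}m_{ij}\in[0,k]$. Then $\langle g_i,z_i\rangle$ equals $u_{y_i}(z_i)M_i$ for a clean example, and $u_{i\hat y_i}(M_i-m_{i\hat y_i})$ for a mislabelled one. For large $R_*$ it follows that

$$P\ge\mathcal S(u_{ij}m_{ij})-kZ\ge(m-C)X\ge\gamma RX/4.\tag{14}$$

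This gives the lower bound on $\|\theta\|'$, and shows that $R$ increases.

By Cauchy–Schwarz,

$$\psi'=\frac{\|\theta'\|^2}X\ge\frac{L^2P^2}{\|\theta\|^2X}=\frac PX\cdot\frac{R'}R.$$

With (13) and (14), this yields $(\psi/R)'\ge-(d\log R+C)R'/R^2$. Integrating and using (13) again, we get

$$\frac mR\ge\gamma-\frac{C\log R_*}{R_*}\ge\frac{3\gamma}4$$

for large $R_*$. This proves the margin bound.

Finally, $\|g_i\|\le2(1-u_{y_i}(z_i))$ and $\|J_i\|\le C\|\theta\|^{L-1}$. So $R'\le CR^2Z\le Ce^{-\gamma R/3}$, and integration gives the last bound. ∎

**Theorem 5.** *In either data model, for every $\gamma>0$ there is $R_*$ such that, for every $B$, the following holds with some $c>0$ independent of the widths. Let $\theta(0)$ be independent of the sample, with $\|\theta(0)\|\le B$. With probability tending to one, every MAE gradient flow that has $R\ge R_*$ and $m\ge\gamma R$ at some time $t_0\le B$ satisfies*

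$$m\ge\gamma R/2\qquad\text{for all }t\in[t_0,e^{cN}].$$

*In particular, $T\ge e^{cN}$. Throughout this interval, the error on noise-free test data is $O(1/D)$ in model (G) and zero in model (R).*

**Proof.** The risk lies in $[0,1]$, so $\int\|\theta'\|^2\le1$ and $\|\theta\|\le B+\sqrt B$ on $[0,t_0]$. By the growth bound in Lemma 1, it is enough to show that $\theta$ stays coarse while $R\le c_1N$, for a small constant $c_1$. We use

$$\|f_\theta(x)-f_\theta(x')\|\le\|\theta\|^{L-1}\|\Theta_1(x-x')\|\le R\|x-x'\|.\tag{15}$$

*Model (R).* For each small dyadic $\delta\ge C/N$, partition the support into the Voronoi cells of a maximal $\delta$-separated set. Each cell has diameter at most $2\delta$, mass at least $c\delta^d$, and a single true label. There are $O(n)$ cells in all.

If $C$ is large, each expected cell count is at least a large multiple of $\log n$. By the Chernoff and Hoeffding bounds, with probability tending to one, every cell has at least half its expected count and satisfies property 2.

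Given $R$, choose the dyadic $\delta\in(\Delta/(80R),\Delta/(40R)]$. By (15), this partition shows that $\theta$ is coarse. Every point of the support shares a cell with a training example, so its margin is at least $m-\Delta/10>0$.

*Model (G).* Take the clusters as cells. Properties 1 and 2 hold by the law of large numbers. With probability tending to one, for all $i$,

$$\|\Theta_1(0)\xi_i\|\le\frac CN,\qquad\frac1n\sum_{i'}|\langle x_{i'},\xi_i\rangle|\le\frac CN.$$

The first-layer update is $\Theta_1'=\frac1n\sum_{i'}v_{i'}x_{i'}^\top$, where the backpropagated vectors satisfy $\|v_{i'}\|\le\|\theta\|^{L-1}\|g_{i'}\|$. Hence

$$\|(\Theta_1\xi_i)'\|\le\frac CN\|\theta\|^{L-1}\max_{i'}\|g_{i'}\|.$$

This gives $\|\Theta_1(t_0)\xi_i\|\le C/N$. After $t_0$, and while property 3 holds, we have $\max_{i'}\|g_{i'}\|\le CZ$, because each cell contains a constant fraction of the sample. By Lemma 1, the right side above is then at most $C\|\theta\|'/N$.

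So $\|\Theta_1\xi_i\|\le C\|\theta\|/N$, and (15) gives $\|z_i-f_\theta(\mu_{c_i})\|\le CR/N$. Property 3 therefore cannot fail while $R\le c_1N$.

Each centre has margin at least $\gamma R/4$. A fresh perturbation $\xi$ satisfies $\mathbb E\|\Theta_1\xi\|^2\le\sigma^2\|\theta\|^2/D$. By (15) and Markov's inequality, the test error is $O(1/D)$. ∎

**Remark 4.** As in [17], the theorem starts from a time at which the network has found a separating solution. It shows that the wrong labels cannot undo this solution before time $e^{cN}$. For $D\ge n^2\log n$, the bound in model (G) is $e^{cn}$. Theorems 1 and 3(a) show that this order is attained at $L=1$.

## 5 Conclusion

In an overparameterized network, MAE does not prevent memorization, but it postpones it by an exponential factor. In the kernel regime we determined the exact exponent, which for two classes is governed by the capacity of the label noise on the support vectors. We also showed that an exponential delay persists in deep ReLU networks that learn their features. These results offer an explanation of the experiments in [1] that does not require the network to have small capacity.

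Our results are for gradient flow, and they do not describe the test error after memorization. We also do not determine the exact exponent outside the kernel regime, where it may depend on the depth. These questions, and the effect of stochastic gradients, remain open.
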